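# Simultaneous Schmidt Expansions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study bilinear approximation of kernels that depend linearly or polynomially on $N$ parameters. The factors of the approximant are required to be polynomials in the parameters, so that a single formula serves all parameter values. For a complex linear family with parameters in the Euclidean ball, we prove that the singular functions of one member serve the whole family, and we find the sharp constant. For a family of degree $d$ with Gaussian parameters, $C(d)m$ polynomial products reach the mean square error of the best $m$-term approximations up to a factor $C(d)$. For the uniform error on the Euclidean ball an additional factor $m^{(d-1)/2}$ appears, and its order cannot be improved. The constants depend neither on $N$ nor on the kernels. For linear families we also give a vector greedy algorithm that preserves every power rate of the mean square error.

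## 1 Introduction

This paper asks how much is lost when the Schmidt expansion is replaced by an expansion that depends on the kernel in a simple way.

We identify a kernel $f\in L_2([0,1]^2)$ with its integral operator. Thus $\|f\|$ is the Hilbert–Schmidt norm, and a product $u(x)v(y)$ is an operator of rank at most one. Let $s_1(f)\ge s_2(f)\ge\dots$ be the singular values. By Schmidt's theorem [13],

$$\sigma_m(f):=\inf_{u_j,v_j}\Big\|f(x,y)-\sum_{j=1}^m u_j(x)v_j(y)\Big\|=\Big(\sum_{j>m}s_j(f)^2\Big)^{1/2}.$$

Lutoborski and Temlyakov [10] motivated their vector greedy algorithms by the following problem. Kernels $f^1,\dots,f^N$ are given, and the combination

$$f_a=a_1f^1+\dots+a_Nf^N \tag{1}$$

has to be approximated for many vectors $a$. Its Schmidt expansion must be recomputed for each $a$. They asked for a simultaneous Schmidt expansion, from which good approximants of all $f_a$ follow by linearity.

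Their expansions consist of products $\phi_j(x)\psi_j(y)$ that do not depend on $a$. The estimates in [10], and their improvements in [9], deteriorate as $N$ grows. With both factors fixed this is unavoidable, since $Nm$ products may be needed to match $m$ terms of the individual Schmidt expansions (see Section 6).

Linearity, however, requires only *one* factor of each product to be fixed. We show that the loss in $N$ then disappears, both in the worst case over the Euclidean ball and in the mean. We go on to solve the same problem for kernels that are polynomials of any degree in $a$. No assumption is made on smoothness, on the decay of singular values, or on gaps between them.

The earlier results closest to ours are of three kinds.

* Families with $\sigma_m(f_a)=0$ for all $a$ are studied in algebra. A linear space of matrices of rank at most $m$ is covered by $m$ rows and $m$ columns in suitable bases (Flanders [4]; see also [5]). Moshkovitz and Zhu [11] treat matrices of multilinear forms; see also [3]. Our theorems are stable versions of such statements, with constants free of all dimensions.
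* For linear families, Pisier and Ricard [12] proved noncommutative Khintchine inequalities and a Maurey-type factorization theorem for $0<p<1$. Cadilhac [2] extended the inequalities to interpolation spaces. These results compare Schatten-type quasi-norms, with constants that depend on the quasi-norm. They carry information on power rates in degree one, whereas we compare the errors at each given $m$ and in every degree.
* Kressner and Lam [8] obtain near-best approximants of parametric matrices from fixed random sketches. Their approximants involve pseudoinverses and are not polynomial in the parameters.

Our proofs borrow three ideas: the maximal volume principle [6], the removal of divisions by Taylor expansion [14], [3], and the sparsification theorem of Batson, Spielman and Srivastava [1].

## 2 Families of Kernels. Basic Notions

We write $|a|$ for the Euclidean norm and $\|\cdot\|_{op}$ for the operator norm. All projections are orthogonal.

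Let $P,Q$ be projections of rank at most $k$. The kernel $Pf+(I-P)fQ$ depends linearly on $f$. It is a sum of at most $2k$ products, each having one factor independent of $f$, and it differs from $f$ by $(I-P)f(I-Q)$.

**Theorem 1** *Let $f^1,\dots,f^N$ be complex kernels, and define $f_a$ by (1) for $a\in\mathbb C^N$. Let $k\ge m\ge1$ and*

$$\kappa>\frac{k+1}{k+1-m}\ \max_{|a|\le1}\sigma_m(f_a)^2 .$$

*Then there are $a_0\in\mathbb C^N$ and $0\le r\le k$ such that the projections $P,Q$ onto the first $r$ left and right singular functions of $f_{a_0}$ satisfy*

$$\|(I-P)f_a(I-Q)\|^2\le\kappa|a|^2,\qquad a\in\mathbb C^N .$$

*For every $k\ge m$ the constant $(k+1)/(k+1-m)$ is best possible, even if arbitrary projections of rank at most $k$ are allowed.*

The same constant occurs in the different problem of selecting columns of one matrix [7].

For orthonormal systems $\{\phi_j\}$ and $\{\psi_j\}$, let $P_n$ and $Q_n$ be the projections onto the spans of their first $n$ elements. Consider the series

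$$f_a=\sum_{j=1}^\infty\big[(P_j-P_{j-1})f_a(I-Q_{j-1})+(I-P_j)f_a(Q_j-Q_{j-1})\big]. \tag{2}$$

It consists of pairwise orthogonal products that are linear in $a$. Its $n$th remainder is $(I-P_n)f_a(I-Q_n)$.

**Corollary 1** *For any complex kernels $f^1,\dots,f^N$ there are orthonormal systems for which (2) converges to $f_a$ for all $a$, and for all $m\ge1$*

$$\max_{|a|\le1}\|(I-P_{8m})f_a(I-Q_{8m})\|\le\sqrt2\,\max_{|a|\le1}\sigma_m(f_a).$$

*For real kernels and real $a$, the same holds with real systems and with $32m$ in place of $8m$.*

We turn to nonlinear dependence on the parameters. A *family of degree at most $d$* is a polynomial

$$\mathbf f:\ a\mapsto f_a=\sum_{|\alpha|\le d}a^\alpha f^\alpha,\qquad a\in\mathbb R^N,$$

whose coefficients are real kernels. With $a$ a standard Gaussian vector in the expectations, we define

$$\|\mathbf f\|_2:=(\mathbb E\|f_a\|^2)^{1/2},\qquad \sigma_m(\mathbf f)_2:=(\mathbb E\,\sigma_m(f_a)^2)^{1/2},$$

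$$\|\mathbf f\|_\infty:=\max_{|a|\le1}\|f_a\|,\qquad \sigma_m(\mathbf f)_\infty:=\max_{|a|\le1}\sigma_m(f_a).$$

Let $\Sigma^d_M$ be the set of families

$$\sum_{j=1}^M u_j(a,x)\,v_j(a,y),\qquad \deg u_j+\deg v_j\le d,$$

where $u_j,v_j$ are polynomials in $a$ with coefficients in $L_2([0,1])$. The error of the best simultaneous approximation is

$$\tau^d_M(\mathbf f)_p:=\inf_{G\in\Sigma_M^d}\|\mathbf f-G\|_p,\qquad p=2,\infty .$$

Obviously $\sigma_M(\mathbf f)_p\le\tau^d_M(\mathbf f)_p$. Our main result is that in the mean this inequality can be reversed, up to constants that depend only on the degree.

**Theorem 2** *For every $d$ there is an integer $C=C(d)$ such that for all $N,m\ge1$ and every family of degree at most $d$,*

$$\tau^d_{Cm}(\mathbf f)_2\le C\,\sigma_m(\mathbf f)_2 .$$

In the uniform norm the answer is different as soon as $d\ge2$.

**Theorem 3** *Let $d\ge1$.*

*(i) There is an integer $C=C(d)$ such that for all $N,m\ge1$ and every family of degree at most $d$,*

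$$\tau^d_{Cm}(\mathbf f)_\infty\le C\,m^{(d-1)/2}\sigma_m(\mathbf f)_\infty .$$

*(ii) For every $M$ there are $N$ and a family of degree $d$ such that*

$$\sigma_m(\mathbf f)_\infty\le m^{-(d-1)/2}\quad\text{for all }m\ge1,\qquad \tau_M^d(\mathbf f)_\infty\ge\tfrac12d^{-d/2}.$$

Thus the order $m^{(d-1)/2}$ cannot be improved by using any number of products that is independent of $N$.

Finally, we give an algorithm for real linear families. Each step requires only an approximate leading eigenfunction. Let $0<t\le1$.

**Algorithm 1 (Vector Schmidt Greedy Algorithm, VSGA)** *Set $f_0^i:=f^i$. For $n\ge1$ proceed as follows.*

*1. Form $K_1:=\sum_i f^i_{n-1}(f^i_{n-1})^*$ and $K_2:=\sum_i(f^i_{n-1})^*f^i_{n-1}$, and set $\gamma_{n-1}:=\max(\|K_1\|_{op},\|K_2\|_{op})$.*

*2. Choose $\nu\in\{1,2\}$ and a function $w$ of norm one with $\langle K_\nu w,w\rangle\ge t^2\gamma_{n-1}$.*

*3. For all $i$, set $f_n^i:=(I-ww^*)f^i_{n-1}$ if $\nu=1$, and $f_n^i:=f^i_{n-1}(I-ww^*)$ if $\nu=2$.*

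The approximant $\sum_ia_i(f^i-f^i_n)$ belongs to $\Sigma^1_n$. Its mean square error is $\varepsilon_n:=(\sum_i\|f^i_n\|^2)^{1/2}$.

**Theorem 4** *For every real linear family (1) we have $\varepsilon_n\to0$. If $r>0$ and $\sigma_m(\mathbf f)_2\le A(m+1)^{-r}$ for all $m\ge0$, then*

$$\varepsilon_n\le C(r)\,A\,(1+t^2n)^{-r}.$$

## 3 Linear Families

Put $\omega(\lambda):=\lambda$ for $0\le\lambda\le1$ and $\omega(\lambda):=1+\ln\lambda$ for $\lambda\ge1$. Define

$$\Psi(f):=\sum_j\omega(s_j(f)^2).$$

This functional is continuous, because $\omega$ is Lipschitz and $\sum_j|s_j(f)-s_j(g)|^2\le\|f-g\|^2$.

**Lemma 1** *Write $f=\begin{pmatrix}f_{11}&f_{12}\\ f_{21}&f_{22}\end{pmatrix}$ with respect to orthogonal decompositions of its domain and target space. Assume that $f_{11}$ is an invertible $r\times r$ block and that $S:=f_{22}-f_{21}f_{11}^{-1}f_{12}$ satisfies $\|S\|_{op}\le1$. Then*

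$$\Psi(f)\ge r+\ln|\det f_{11}|^2+\|S\|^2 .$$

For $r=0$ the determinant is understood to be $1$.

**Proof.** Denote $\lambda_j:=s_j(f)^2$, $\mu_0:=1$ and $\mu_l:=s_l(S)^2$ for $l\ge1$. Take any $L\ge0$ with $\mu_L>0$. For $0\le l\le L$, compress $f$ on each side to the first block together with the first $l$ singular functions of $S$. The resulting determinant has squared modulus $|\det f_{11}|^2\mu_1\cdots\mu_l$. Compression does not increase singular values, so

$$\lambda_1\cdots\lambda_{r+l}\ge|\det f_{11}|^2\mu_1\cdots\mu_l .$$

In other words, the sequence

$$x_0:=\ln\frac{\lambda_1\cdots\lambda_r}{|\det f_{11}|^2},\qquad x_l:=\ln\frac{\lambda_{r+l}}{\mu_l}\quad(1\le l\le L)$$

has nonnegative partial sums. Since $\mu_0\ge\mu_1\ge\dots$, summation by parts gives $\sum_{l=0}^L\mu_lx_l\ge0$.

The function $x\mapsto\omega(e^x)$ is convex. Its tangent at $\ln\mu$ gives

$$\omega(\lambda)\ge\mu+\mu\ln(\lambda/\mu),\qquad 0<\mu\le1 .$$

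We use this with $\mu=1$ for $\lambda_1,\dots,\lambda_r$, and with $\mu=\mu_l$ for $\lambda_{r+l}$. This yields

$$\Psi(f)\ge r+\ln|\det f_{11}|^2+\sum_{l=1}^L\mu_l+\sum_{l=0}^L\mu_lx_l .$$

It remains to take the supremum over $L$. ∎

**Proof of Theorem 1.** Denote $\sigma:=\max_{|a|\le1}\sigma_m(f_a)$. We have $\Psi(f_a)\le m\,\omega(\|f_a\|^2)+\sigma^2|a|^2$ and $\kappa>\sigma^2$. Hence $\Psi(f_a)-\kappa|a|^2$ attains its maximum over $\mathbb C^N$ at some point $a_0$.

Let $\lambda_j:=s_j(f_{a_0})^2$. Differentiating along $a=\sqrt s\,a_0$ at $s=1$, we get

$$\Phi:=\sum_j\min(\lambda_j,1)=\kappa|a_0|^2 .$$

On the other hand, $\Phi\le m+\sigma^2|a_0|^2=m+\sigma^2\Phi/\kappa$. By the choice of $\kappa$, this implies $\Phi<k+1$. Therefore $r:=\#\{j:\lambda_j\ge1\}\le k$.

Let $P,Q$ be the corresponding singular projections. Fix $b\in\mathbb C^N$ and write $f_{a_0+\zeta b}$ in blocks with respect to $P$ and $Q$. For small $\zeta\in\mathbb C$, the block $f_{11}(\zeta)$ is invertible, $S(\zeta)$ is holomorphic, and $\|S(\zeta)\|_{op}<1$. At $\zeta=0$ the inequality of Lemma 1 is an equality. Consequently the function

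$$\ln|\det f_{11}(\zeta)|^2+\|S(\zeta)\|^2-\kappa|a_0+\zeta b|^2$$

has a local maximum at $0$.

We average this function over a small circle $|\zeta|=\rho$. The first term is harmonic. The mean of the second is at least $\|S(0)\|^2+\rho^2\|S'(0)\|^2$. The mean of $|a_0+\zeta b|^2$ equals $|a_0|^2+\rho^2|b|^2$. Thus

$$\|S'(0)\|^2\le\kappa|b|^2 .$$

Both off-diagonal blocks vanish at $\zeta=0$, so $S'(0)=(I-P)f_b(I-Q)$. This proves the estimate.

For sharpness, let $f_a$ run through all operators on a fixed $(k+1)$-dimensional subspace, with $\|f_a\|=|a|$. Then $\sigma^2=(k+1-m)/(k+1)$. For any $P,Q$ of rank at most $k$, this subspace contains unit vectors $u,v$ with $Pu=Qv=0$. The remainder of $f_a=uv^*$ has norm one. ∎

**Proof of Corollary 1.** For each $s\ge0$ we apply Theorem 1 with $m=2^s$, $k=2m$ and $\kappa=2\sigma^2$. If $\sigma=0$, we use Flanders' argument instead: for $f_{a_0}$ of maximal rank we have $S(\zeta)\equiv0$, and hence $S'(0)=0$.

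Orthonormalize the functions so obtained in the order of increasing $s$, extending the systems if they are finite. Stages $0,\dots,s$ supply fewer than $2^{s+2}$ functions on each side. For a general $m$ take $m\le2^s<2m$. This gives the estimate. The series converges because $\max_{|a|\le1}\sigma_m(f_a)\to0$.

For real kernels and real $a',a''$ we have

$$\sigma_{2m}(f_{a'+ia''})^2\le\sigma_m(f_{a'})^2+\sigma_m(f_{a''})^2 .$$

We apply the complex result with $2m$, replace each function by its real and imaginary parts, and orthonormalize again. ∎

## 4 Approximation of Polynomial Families in the Mean

It suffices to prove Theorems 2 and 3(i) for $n\times n$ matrices, with constants independent of $n$. Indeed, compress all coefficients $f^\alpha$ on both sides to the first $n$ elements of a real orthonormal basis. This does not increase $\sigma_m(f_a)$, and the compressed families converge to $\mathbf f$ in both norms.

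We first treat complex homogeneous polynomials. Let $z$ be a standard complex Gaussian vector in $\mathbb C^N$, normalized by $\mathbb E|z_i|^2=1$. For a polynomial $p=\sum p_\alpha z^\alpha$ with scalar, vector or matrix coefficients, denote

$$\|p\|_{\mathcal F}^2:=\mathbb E\|p(z)\|^2=\sum_\alpha\alpha!\,\|p_\alpha\|^2 .$$

This norm is invariant under unitary changes of the variable. Let $\mathcal P_k$ be the space of scalar homogeneous polynomials of degree $k$, and let $D_k=\binom{N+k-1}{k}$ be its dimension.

For $|\xi|=1$ put $p_\xi(z):=\langle z,\xi\rangle^k/\sqrt{k!}$. Then for $p\in\mathcal P_k$,

$$\|p_\xi\|_{\mathcal F}=1,\qquad\langle p,p_\xi\rangle=\sqrt{k!}\,p(\xi),\qquad\int p_\xi p_\xi^*\,d\xi=I/D_k, \tag{3}$$

where $d\xi$ is the uniform probability measure on the sphere. The first two relations are checked at $\xi=(1,0,\dots,0)$. Polar coordinates show that the integral is a multiple of $I$, and its trace is one.

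We use the following case of [1, Theorem 3.1]. *If the identity on $\mathbb R^D$ is a finite nonnegative combination of matrices $w_jw_j^T$, then there are $c_j\ge0$, at most $4D$ of them nonzero, with $I\le\sum_j c_jw_jw_j^T\le9I$.*

**Lemma 2** *There are $J\le8D_k$ unit vectors $\xi_j$ such that*

$$\|p\|_{\mathcal F}^2\le9\,k!\sum_{j=1}^J|p(\xi_j)|^2,\qquad p\in\mathcal P_k .$$

**Proof.** By Carathéodory's theorem, the integral in (3) equals a finite convex combination. Regard $\mathcal P_k$ as $\mathbb R^{2D_k}$ and apply the quoted theorem to the unit vectors $p_\xi$ and $ip_\xi$. The upper bound forces $c_j\le9$. The lower bound then gives the claim. ∎

The next lemma is the key step. Each matrix $X(z)$ is small on a subspace of codimension $m$, but these subspaces may vary wildly with $z$. The lemma replaces them by one polynomial relation.

**Lemma 3** *Let $X$ be a homogeneous matrix polynomial of degree $d\ge1$ on $\mathbb C^N$, and let $\mathbb E\,\sigma_m(X(z))^2\le\sigma^2$ with $\sigma>0$. Put $k:=dN$. Then there are a unit vector $\xi$ and a homogeneous matrix polynomial $\widetilde H$ of degree $k$ such that*

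$$\|\widetilde H\|_{\mathcal F}^2\le48m,\qquad\|X(p_\xi I-\widetilde H)\|_{\mathcal F}^2\le\beta^2:=432(2d)^d\sigma^2 .$$

**Proof.** Consider the operator

$$T:\mathcal P_k\otimes\mathbb C^n\to\mathcal P_{k+d}\otimes\mathbb C^n,\qquad Tp:=Xp .$$

Take the points $\xi_j$ of Lemma 2 for degree $k+d$. Since $D_{k+d}/D_k\le(1+N/k)^d<3$, we have $J\le24D_k$.

Every unitary image of these points has the same property. By homogeneity and $\mathbb E|z|^{2d}\ge N^d$, we have $\int\sigma_m(X(\xi))^2d\xi\le\sigma^2N^{-d}$. Averaging over the unitary group, we may therefore assume that

$$\sum_j\sigma_m(X(\xi_j))^2\le J\sigma^2N^{-d}.$$

Choose projections $Q_j$ of rank at most $m$ with $\|X(\xi_j)(I-Q_j)\|=\sigma_m(X(\xi_j))$. Let $\Pi$ be the projection of $\mathcal P_k\otimes\mathbb C^n$ onto the subspace

$$\{p:\ Q_jp(\xi_j)=0,\quad j=1,\dots,J\}.$$

This subspace has codimension at most $mJ$. Hence, in the Hilbert–Schmidt norm,

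$$\|I-\Pi\|^2\le24mD_k. \tag{4}$$

For $p$ in this subspace, Lemma 2 applied to each coordinate of $Xp$ gives

$$\|Tp\|^2_{\mathcal F}\le9(k+d)!\sum_j|X(\xi_j)(I-Q_j)p(\xi_j)|^2 .$$

By (3), the evaluation $p\mapsto p(\xi_j)$ has operator norm $1/\sqrt{k!}$. We sum over an orthonormal basis of the subspace and use $(k+d)!/k!\le(2dN)^d$. The result is

$$\|T\Pi\|^2\le9\frac{(k+d)!}{k!}\sum_j\sigma_m(X(\xi_j))^2\le216(2d)^d\sigma^2D_k. \tag{5}$$

Define $E_\xi:\mathbb C^n\to\mathcal P_k\otimes\mathbb C^n$ by $E_\xi v:=p_\xi v$. By (3), every operator $U$ defined on $\mathcal P_k\otimes\mathbb C^n$ satisfies $\int\|UE_\xi\|^2d\xi=\|U\|^2/D_k$. It follows from (4) and (5) that for some $\xi$,

$$\frac{\|(I-\Pi)E_\xi\|^2}{24m}+\frac{\|T\Pi E_\xi\|^2}{216(2d)^d\sigma^2}\le2 .$$

Take $\widetilde H:=(I-\Pi)E_\xi$, regarded as a matrix polynomial. Then $T\Pi E_\xi=X(p_\xi I-\widetilde H)$, and both estimates follow. ∎

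We shall divide by the second factor in this relation. For this we need a matrix form of a standard estimate for products of polynomials.

**Lemma 4** *For homogeneous matrix polynomials $p,q$ of degrees $i,l$,*

$$\|pq\|_{\mathcal F}^2\le\binom{i+l}{l}\|p\|_{\mathcal F}^2\,\|\mathbb E\,qq^*\|_{op}.$$

**Proof.** For $|\gamma|=i+l$, the sum of $\gamma!/(\alpha!\,\eta!)$ over $\alpha+\eta=\gamma$ with $|\eta|=l$ equals $\binom{i+l}{l}$. The Cauchy inequality therefore gives

$$\gamma!\,\|(pq)_\gamma\|^2\le\binom{i+l}{l}\sum_{\alpha+\eta=\gamma}\alpha!\,\eta!\,\|p_\alpha q_\eta\|^2 .$$

Sum over $\gamma$ and use $\sum_\eta\eta!\,\|p_\alpha q_\eta\|^2=\operatorname{tr}\big(p_\alpha(\mathbb E\,qq^*)p_\alpha^*\big)$. ∎

By a *homogeneous product* we mean $u(z)v(z)^T$, where $u,v$ are homogeneous vector polynomials whose degrees add up to $d$.

**Lemma 5** *Under the assumptions of Lemma 3, there is a sum $G$ of at most $3072(d+1)m$ homogeneous products such that*

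$$\|X-G\|_{\mathcal F}\le84\sqrt{d!\,(2d)^d}\ \sigma .$$

**Proof.** After a unitary change of variable, we may assume that $\xi=(1,0,\dots,0)$ in Lemma 3. Write $z=(s,w)$ and expand

$$X=\sum_l s^{d-l}X_l(w),\qquad\sqrt{k!}\,\widetilde H=\sum_l s^{k-l}H_l(w),$$

$$\sqrt{k!}\,X(p_\xi I-\widetilde H)=\sum_l s^{k+d-l}B_l(w).$$

Here a subscript $l$ indicates a homogeneous polynomial of degree $l$ in $w$. For $l\le d$ we have $(k-l)!/k!\ge k^{-l}$ and $(k+d-l)!/k!\ge k^{d-l}$. Lemma 3 thus gives

$$\sum_{l\le d}k^{-l}\|H_l\|_{\mathcal F}^2\le48m,\qquad\sum_{l\le d}k^{d-l}\|B_l\|_{\mathcal F}^2\le\beta^2. \tag{6}$$

Now put $s=1$. We work in the algebra of matrix polynomials in $w$ modulo terms of degree greater than $d$, with the norm

$$\|p\|_*:=\sum_{l\le d}\frac{\|p_l\|_{\mathcal F}}{\sqrt{k^l\,l!}} .$$

With $H:=\sum_{l\le d}H_l$ and $B:=\sum_{l\le d}B_l$, we have $X(I-H)=B$ in this algebra. By (6) and the Cauchy inequality, $\|B\|_*\le\sqrt e\,k^{-d/2}\beta$.

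The positive semidefinite matrix $\sum_{l\le d}k^{-l}\,\mathbb E\,H_lH_l^*$ has trace at most $48m$. Let $P$ be its spectral projection for the eigenvalues greater than $1/64$. Then $\operatorname{rank}P\le3072m$, and $H':=(I-P)H$ satisfies $\|\mathbb E\,H'_l(H'_l)^*\|_{op}\le k^l/64$. By Lemma 4, for every $p$,

$$\|pH'\|_*\le\frac18\Big(\sum_{l\ge0}\frac1{\sqrt{l!}}\Big)\|p\|_*\le\frac12\|p\|_* .$$

Hence $W:=\sum_{j\ge0}(H')^j$ converges, is the inverse of $I-H'$, and satisfies $\|pW\|_*\le2\|p\|_*$.

From $X(I-H')=B+XPH$ we obtain

$$X=XPV+R,\qquad V:=HW,\quad R:=BW,\quad\|R\|_*\le4k^{-d/2}\beta. \tag{7}$$

Restoring the variable $s$, define

$$G(z):=\sum_{i=0}^dX_i(w)\,P\sum_{l=0}^{d-i}s^{d-i-l}V_l(w).$$

This is a sum of at most $(d+1)\operatorname{rank}P$ homogeneous products. By (7), $X-G=\sum_{l\le d}s^{d-l}R_l(w)$. Therefore

$$\|X-G\|_{\mathcal F}\le\sum_{l\le d}\sqrt{(d-l)!}\,\|R_l\|_{\mathcal F}\le\sqrt{d!\,k^d}\,\|R\|_*\le4\sqrt{d!}\,\beta .$$

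Since $4\sqrt{432}<84$, the lemma is proved. ∎

**Proof of Theorem 2.** We use induction on $d$. The case $d=0$ is Schmidt's theorem.

Let $X$ be the homogeneous part of $\mathbf f$ of degree $d$, extended to $\mathbb C^N$. For $c>0$, the function $\theta\mapsto f_{c\operatorname{Re}(e^{i\theta}z)}$ is a trigonometric polynomial of degree at most $d$. Its coefficient of $e^{id\theta}$ is $(c/2)^dX(z)$. With $\theta_j:=2\pi j/(2d+1)$ we get

$$X(z)=\frac{(2/c)^d}{2d+1}\sum_{j=0}^{2d}e^{-id\theta_j}f_{c\operatorname{Re}(e^{i\theta_j}z)}. \tag{8}$$

For $c=\sqrt2$, each parameter vector on the right is a standard real Gaussian vector. Take any $\sigma>\sigma_m(\mathbf f)_2$. The inequality $\sigma_{m+m'}(f+g)\le\sigma_m(f)+\sigma_{m'}(g)$ gives

$$\big(\mathbb E\,\sigma_{(2d+1)m}(X(z))^2\big)^{1/2}\le2^{d/2}\sigma .$$

Apply Lemma 5, and replace the coefficients of $G$ by their real parts. This at most doubles the number of products. It does not increase the error, since $X$ has real coefficients. We obtain a real homogeneous $G\in\Sigma^d_M$ with

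$$M\le c_1(d)m,\qquad\|X-G\|_{\mathcal F}\le c_2(d)\sigma .$$

Write $X-G=\sum_{|\alpha|=d}R_\alpha a^\alpha$. Replace each monomial $a^\alpha$ by the corresponding product of monic Hermite polynomials, and call the resulting family $\widetilde R$. By orthogonality of the Hermite polynomials,

$$\|\widetilde R\|_2^2=\sum_\alpha\alpha!\,\|R_\alpha\|^2=\|X-G\|^2_{\mathcal F}.$$

The family $\mathbf f':=\mathbf f-G-\widetilde R$ has degree at most $d-1$, and $\sigma_{m+M}(\mathbf f')_2\le(1+c_2)\sigma$. With $C':=C(d-1)$, the induction hypothesis yields

$$\tau^d_{M+C'(m+M)}(\mathbf f)_2\le c_2\sigma+C'(1+c_2)\sigma .$$

Letting $\sigma\downarrow\sigma_m(\mathbf f)_2$ finishes the proof. ∎

## 5 Uniform Approximation of Polynomial Families

Again we begin with the complex homogeneous case.

**Lemma 6** *Let $X$ be a homogeneous matrix polynomial of degree $d\ge1$ on $\mathbb C^N$. Assume that $\sigma_m(X(z))\le\sigma|z|^d$ for all $z$, where $\sigma>0$. Then there is a sum $G$ of at most $4(d+1)m$ homogeneous products such that*

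$$\|X(z)-G(z)\|\le2(15\sqrt d)^d\,m^{(d-1)/2}\sigma|z|^d .$$

**Proof.** Put $\rho:=\frac52\sqrt{dm}$. Multiplying $X$ by a constant, we may assume that $\sigma^2\rho^{2d}=m$.

Let $z_0$ maximize $\det(I+X(z)^*X(z))\,e^{-|z|^2}$ on the ball $|z|\le\rho$, and let $\lambda_j:=s_j(X(z_0))^2$. The derivative along $z=\sqrt s\,z_0$ at $s=1$ is nonnegative. Hence

$$\frac{|z_0|^2}{d}\le\sum_j\frac{\lambda_j}{1+\lambda_j}\le m+\sigma^2\rho^{2d}=2m. \tag{9}$$

In particular, $|z_0|+1<\rho$.

Multiplying $X$ on both sides by unitary matrices, we may assume that $\Lambda:=X(z_0)$ is diagonal and nonnegative. Let $P$ be the coordinate projection corresponding to its entries greater than $1$, and let $P':=I-P$. By (9), $\operatorname{rank}P\le4m$. Define

$$Y(h):=X(z_0+h),\qquad c:=(I+\Lambda^2)^{-1/2},\qquad D:=c(I+\Lambda Y),\qquad F:=c(Y-\Lambda).$$

Direct multiplication gives $D^*D+F^*F=I+Y^*Y$.

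The function $\delta(h):=\det(cD(h))\,e^{-\langle h,z_0\rangle}$ is holomorphic, and $\delta(0)=1$. For $|h|\le1$, the choice of $z_0$ gives $|\delta(h)|^2\le e^{|h|^2}$. Where $\delta\ne0$, put $Z:=FD^{-1}$. Since $\det(I+Z^*Z)\ge1+\|Z\|^2$, at such points we have the stronger bound

$$|\delta(h)|^2(1+\|Z(h)\|^2)\le e^{|h|^2}. \tag{10}$$

The bound $|\delta(h)|^2\le e^{|h|^2}$ forces the linear part of $\delta$ to vanish. The Schwarz lemma on complex lines then gives

$$|\delta(h)-1|\le(1+\sqrt e)|h|^2\le3|h|^2,\qquad |h|\le1 .$$

Thus $Z$ is holomorphic in a neighborhood of the ball $|h|\le1/6$. On this ball, (10) gives

$$\|Z\|^2\le e^{1/36}(12/11)^2-1<1/4 .$$

Since $D=c^{-1}+\Lambda F$, we have $F=Zc^{-1}+Z\Lambda F$. Therefore

$$(I-P'Z\Lambda P')\,P'FP'=P'Zc^{-1}P'+P'Z\Lambda\,PFP' .$$

Here $\|\Lambda P'\|_{op}\le1$ and $\|c^{-1}P'\|_{op}\le\sqrt2$. The matrix $W:=(I-P'Z\Lambda P')^{-1}$ is holomorphic, commutes with $P'$, and satisfies $\|W\|_{op}\le2$. Using $PFP'=cPYP'$, we arrive at

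$$Y=PY+P'YP+\Gamma PYP'+\Lambda P'+R, \tag{11}$$

where

$$\Gamma:=c^{-1}WP'Z\Lambda c,\qquad R:=c^{-1}P'WZc^{-1}P',\qquad\|R\|\le2 .$$

Take the Taylor component of degree $d$ in $h$ in (11). The component of $Y$ is $X(h)$. Also, $\Gamma$ and $PYP'$ vanish at $h=0$. With subscripts denoting homogeneous components, we get

$$X(h)=PX(h)+P'X(h)P+\sum_{l=1}^{d-1}\Gamma_l(h)PY_{d-l}(h)P'+R_d(h).$$

The terms before $R_d$ form a sum of at most $(d+1)\operatorname{rank}P$ homogeneous products. By Cauchy's estimate and our normalization,

$$\|R_d(h)\|\le2\cdot6^d|h|^d=2(6\rho)^dm^{-1/2}\sigma|h|^d .$$

This is the required bound. ∎

**Proof of Theorem 3(i).** Take any $\sigma>\sigma_m(\mathbf f)_\infty$. Let $X^l$ be the homogeneous part of $\mathbf f$ of degree $l$. By interpolation, $X^l(a)$ is a linear combination of $f_{ja/d}$, $j=0,\dots,d$, with coefficients depending only on $l$ and $d$. Hence $\sigma_{(d+1)m}(X^l(a))\le c_3(d)\sigma$ on the real unit ball.

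Formula (8), applied to $X^l$ with $c=1$, gives

$$\sigma_{(2d+1)(d+1)m}(X^l(z))\le2^dc_3(d)\sigma$$

on the complex unit ball. We apply Lemma 6 for $l=1,\dots,d$ and Schmidt's theorem for $l=0$. We then add the approximants, take real parts, and let $\sigma\downarrow\sigma_m(\mathbf f)_\infty$. ∎

**Proof of Theorem 3(ii).** Let $a=(A^1,\dots,A^d)$ consist of $d$ real $n\times n$ matrices, so that $N=dn^2$. Put

$$f_a:=A^1A^2\cdots A^d,$$

acting on a fixed $n$-dimensional subspace. For $|a|\le1$, the Hölder inequality for singular values gives $\sum_js_j(f_a)^{2/d}\le1$. Therefore

$$\sigma_m(f_a)^2\le s_{m+1}(f_a)^{2-2/d}\le m^{-(d-1)} .$$

Suppose that some $G\in\Sigma_M^d$ satisfies $\|\mathbf f-G\|_\infty\le\frac12d^{-d/2}$. After compression, we may assume that $G$ takes values in $n\times n$ matrices. Put

$$\widetilde G(a):=2^{-d}\sum_{\eta\in\{\pm1\}^d}\eta_1\cdots\eta_d\,G(\eta_1A^1,\dots,\eta_dA^d).$$

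This polynomial is odd in each $A^s$ and has degree at most $d$, so it is $d$-linear. Its values have rank at most $2^dM$. The same averaging leaves $\mathbf f$ unchanged. By scaling, the $d$-linear map $R:=\mathbf f-\widetilde G$ therefore satisfies

$$\|R(A^1,\dots,A^d)\|\le\tfrac12\|A^1\|\cdots\|A^d\|. \tag{12}$$

Let $L:=2^dM+1$. Choose indices $i(p,s)$, $1\le p\le L$, $0\le s\le d$, independently and uniformly in $\{1,\dots,n\}$. With $e_i$ the coordinate vectors, put

$$A_p^s:=e_{i(p,s-1)}e_{i(p,s)}^T,\qquad A^s:=\sum_{p=1}^LA^s_p .$$

Consider the $L\times L$ submatrix with rows $i(p,0)$ and columns $i(q,d)$. If all the indices are distinct, this submatrix of $f_a$ is the identity. The entry $(p_0,p_{d+1})$ of the same submatrix of $R(a)$ is the sum, over $p_1,\dots,p_d$, of the terms

$$e_{i(p_0,0)}^T\,R(A^1_{p_1},\dots,A^d_{p_d})\,e_{i(p_{d+1},d)}. \tag{13}$$

The terms with $p_0=\dots=p_{d+1}$ form a diagonal matrix of operator norm at most $1/2$.

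In every other term, $p_s\ne p_{s+1}$ for some $s\in\{0,\dots,d\}$. The random index $i(p_s,s)$ then occurs in (13) exactly once. Fix all the other indices. By (12), the term is the value at $e_{i(p_s,s)}$ of a linear functional of norm at most $1/2$. Its mean square is therefore at most $1/(4n)$.

The sum of the absolute values of all these other terms thus has mean at most $L^{d+2}/\sqrt n$. For large $n$ we can choose distinct indices for which this sum is less than $1/2$. The submatrix of $\widetilde G(a)$ then differs from the identity by an operator of norm less than one. It has rank $L>2^dM$, a contradiction. ∎

## 6 Rate of Approximation of the VSGA

**Proof of Theorem 4.** By the definition of the algorithm,

$$\varepsilon_{n+1}^2\le\varepsilon_n^2-t^2\gamma_n .$$

Denote $F_i:=f^i_n$ and $Y:=\sum_ia_iF_i$, where $a$ is a standard Gaussian vector. The usual fourth moment computation gives

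$$\mathbb E\sum_js_j(Y)^4=\operatorname{tr}\Big(\sum_iF_iF_i^*\Big)^2+\operatorname{tr}\Big(\sum_iF_i^*F_i\Big)^2+\sum_{i,j}\operatorname{tr}(F_iF_j^*)^2\le3\gamma_n\varepsilon_n^2 .$$

Here the last sum is at most $\sum_{i,j}\|F_iF_j^*\|^2$, which equals the second term.

The kernel $Y$ is obtained from $f_a$ by multiplying on both sides by contractions. Hence $\sigma_m(Y)\le\sigma_m(f_a)$. Applying the Cauchy inequality to the first $m$ singular values, we get

$$\varepsilon_n^2=\mathbb E\|Y\|^2\le\sigma_m(\mathbf f)_2^2+\sqrt{3m\gamma_n}\,\varepsilon_n .$$

Thus $\gamma_n\ge\varepsilon_n^2/(12m)$ whenever $\varepsilon_n^2\ge2\sigma_m(\mathbf f)_2^2$. Since $\varepsilon_n$ is nonincreasing, for $m\ge1$ we obtain

$$\varepsilon_{n+l}^2\le\max\big(2\sigma_m(\mathbf f)_2^2,\ e^{-t^2l/(12m)}\varepsilon_n^2\big). \tag{14}$$

Letting first $l$ and then $m$ tend to infinity proves convergence.

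For the rate, put $n_0:=0$ and $n_s:=n_{s-1}+\lceil12\cdot2^st^{-2}r\ln4\rceil$. We have $\varepsilon_0=\sigma_0(\mathbf f)_2\le A$. By induction, (14) with $m=2^s$ gives $\varepsilon_{n_s}^2\le2A^24^{-rs}$. Also $1+t^2n_{s+1}\le c(r)2^s$. The theorem follows by monotonicity of $\varepsilon_n$. ∎

Let us compare these results with Theorem 10 of [10], where $m$ common products do the work of $m/N$ individual ones. Take orthonormal systems $\{\phi_j\}$ and $\{\psi_{ij}\}$, a nonincreasing square summable sequence $s_j>0$, and

$$f^i(x,y):=\sum_js_j\phi_j(x)\psi_{ij}(y),\qquad i=1,\dots,N .$$

The operator $\sum_i(f^i)^*f^i$ has the eigenvalues $s_j^2$, each repeated $N$ times. Any $Nm$ products independent of $a$ therefore leave a squared mean error of at least $N\sum_{j>m}s_j^2=\sigma_m(\mathbf f)_2^2$. So the loss of a factor $N$ is unavoidable when both factors of each product are fixed. Our results remove it from the number of products. The factors that depend on $a$ still have to be stored as polynomials in $N$ variables.

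We also note that the Euclidean ball in Theorem 1 cannot be replaced by an arbitrary convex set. Let $f^i=\phi_i(x)\phi_i(y)$ for a real orthonormal system. Then $\sigma_m(f_a)\le m^{-1/2}$ whenever $\sum_i|a_i|\le1$. However, projections of rank at most $k$ satisfy $\sum_i(\|P\phi_i\|^2+\|Q\phi_i\|^2)\le2k$. Hence $\max_i\|(I-P)f^i(I-Q)\|^2\ge1-2k/N$.

## References

[1] J. Batson, D.A. Spielman, and N. Srivastava, *Twice-Ramanujan sparsifiers*, SIAM J. Comput. **41** (2012), 1704–1721.

[2] L. Cadilhac, *Noncommutative Khintchine inequalities in interpolation spaces of $L_p$-spaces*, arXiv:1809.06091.

[3] A. Cohen and G. Moshkovitz, *Partition and analytic rank are equivalent over large fields*, arXiv:2102.10509.

[4] H. Flanders, *On spaces of linear transformations with bounded rank*, J. London Math. Soc. **37** (1962), 10–16.

[5] M. Fortin and C. Reutenauer, *Commutative/noncommutative rank of linear matrices and subspaces of matrices of low rank*, Sém. Lothar. Combin. **52** (2004), B52f.

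[6] S.A. Goreinov and E.E. Tyrtyshnikov, *The maximal-volume concept in approximation by low-rank matrices*, Contemp. Math. **280** (2001), 47–51.

[7] V. Guruswami and A.K. Sinop, *Optimal column-based low-rank matrix reconstruction*, Proc. ACM-SIAM Symposium on Discrete Algorithms (2012), 1207–1214.

[8] D. Kressner and H.Y. Lam, *Randomized low-rank approximation of parameter-dependent matrices*, Numer. Linear Algebra Appl. **31** (2024).

[9] D. Leviatan and V.N. Temlyakov, *Simultaneous approximation by greedy algorithms*, Adv. Comput. Math. **25** (2006), 73–90.

[10] A. Lutoborski and V.N. Temlyakov, *Vector greedy algorithms*, IMI Preprint 2002:10; J. Complexity **19** (2003), 458–473.

[11] G. Moshkovitz and D.G. Zhu, *Schur complements for tensors and multilinear commutative rank*, arXiv:2603.11038.

[12] G. Pisier and É. Ricard, *The non-commutative Khintchine inequalities for $0<p<1$*, arXiv:1412.0222.

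[13] E. Schmidt, *Zur Theorie der linearen und nichtlinearen Integralgleichungen. I*, Math. Ann. **63** (1907), 433–476.

[14] V. Strassen, *Vermeidung von Divisionen*, J. Reine Angew. Math. **264** (1973), 184–202.
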